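# Bounded Solutions of a General Undiscounted Dynamic Program for All Bounded Rewards: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Summary.** Heilmann [8] treated the discounted dynamic program with standard Borel spaces and bounded measurable rewards by linear programming, using neither continuity nor compactness. In the same generality we let the discount factor tend to 1. We prove that the average reward optimality equation with constant gain has a bounded, universally measurable solution for every such reward if and only if there is a probability measure $\mu$ with two properties, both uniform in the initial state: the discounted state distribution of *every* policy overlaps $\mu$, and that of *some* policy dominates a positive multiple of $\mu$.

The main step is a uniform boundedness theorem. If the relative discounted values are bounded for each reward separately, then they are bounded uniformly over all rewards of norm one. We also show that, if the undiscounted primal program is solvable for every bounded measurable reward, then its dual has the same value over measures as over finitely additive set functions.

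## 1. The Decision Model and the Problem

Let $S$ and $A$ be standard Borel spaces. The set $D\subset S\times A$ of admissible pairs is measurable and contains the graph of a measurable map from $S$ to $A$, and $q$ is a transition probability from $D$ to $S$. These data are fixed, while the reward varies.

$E$ and $F$ are the Banach spaces of bounded measurable functions on $S$ and on $D$, and we regard $E$ as part of $F$. Their elements with values in $[0,1]$ form the sets $E_1$ and $F_1$. We write $m(v)=\int v\,dm$ and $\operatorname{sp}v=\sup v-\inf v$. For probability measures, $d(m,m')=\sup_B|m(B)-m'(B)|$, and their *overlap* is
$$\|m\wedge m'\|=1-d(m,m')=\min_B\,\bigl(m(B^c)+m'(B)\bigr).$$

For $r\in F$ and bounded, universally measurable $v$ on $S$, put
$$Qv(s,a)=\int q(s,a,dt)\,v(t),\qquad T_rv(s)=\sup_{a\in D_s}\,(r+Qv)(s,a).$$
We ask for which models the *optimality equation*
$$g+h=T_rh\tag{1}$$
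has, for every $r\in F$, a solution with $g\in\mathbb R$ and $h$ bounded and universally measurable. Borel measurability would be too much to require, since $T_r$ need not preserve it.

Policies are randomized and stationary. For $0<\beta<1$, the discounted state distribution of the policy $\pi$ started in $s$ is
$$m_\beta^{s,\pi}=(1-\beta)\sum_{n\ge0}\beta^nP_{s,\pi}(s_n\in\cdot\,).$$
Put
$$\eta(\beta)=\sup_{s,s',\pi}\ \inf_{\pi'}\ d\bigl(m_\beta^{s,\pi},m_\beta^{s',\pi'}\bigr).$$
We shall use three conditions.

**(C)** $\eta(\beta)<1$ for some $\beta$.

**(SD)** There are $\beta$, $\varepsilon>0$ and a probability measure $\mu$ such that $\|m_\beta^{s,\pi}\wedge\mu\|\ge\varepsilon$ for all $s$ and $\pi$.

**(M)** There are $\beta,\varepsilon,\mu$ as in (SD) such that, in addition, for each $s$ some $\pi$ satisfies $m_\beta^{s,\pi}\ge\varepsilon\mu$.

(C) is a communication condition: whatever can be done from one state can be partly imitated from any other. (SD) is a simultaneous Doeblin condition. Theorem 8 shows that (M), or equivalently (C) together with (SD), is the answer to our question.

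*Remark.* Sufficient conditions for Borel models are surveyed in [10]. We know of conditions that are also necessary in three cases.

- Without control, (1) is Poisson's equation, and the question belongs to uniform ergodic theory (cf. Lin [13]).
- For finite $S$ see Akian, Gaubert and Hochart [1]. Communicating systems were treated earlier by Bather [2].
- For countable $S$, Cavazos-Cadena [4] proved the necessity of a simultaneous Doeblin condition, under continuity, compactness and recurrence assumptions. The idea of combining that condition with communication is found in Hordijk [11].

For Borel models, Fernández-Gaucherand, Arapostathis and Marcus [7] showed that a bounded solution of (1) makes the relative discounted values for the same reward bounded. We make no topological or recurrence assumption. Unbounded rewards and state-dependent gains are not considered.

## 2. The Linear Programs

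For a probability measure $\nu$ on $D$, let $\hat\nu$ be its state marginal and $\nu Q$ the distribution of the next state. Put $Lv=v-Qv$.

Given an initial distribution $p$, the primal program of [8] minimizes $p(v)$ over all $v\in E$ with $v-\beta Qv\ge r$. After normalization, the σ-additive feasible solutions of its dual form the set $N_\beta(p)$ of probability measures $\nu$ on $D$ with
$$p(v)=\hat\nu(v)+\frac{\beta}{1-\beta}\,\nu(Lv),\qquad v\in E.\tag{2}$$
By [8], Theorem 6 and Lemma 9, these are exactly the discounted state-action distributions of the policies. In particular, the $m_\beta^{s,\pi}$ are the state marginals of the elements of $N_\beta(\delta_s)$.

It suffices to require (2) for countably many indicator functions, and it then holds for all bounded, universally measurable $v$. Thus $N_\beta(p)$ is a Borel set of measures that contains all mixtures of its elements.

The undiscounted programs are

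**(P)** For $g\in\mathbb R$, $h\in E$: $\quad g=\text{Min}!,\quad g+Lh\ge r.$

**(D)** For finitely additive $\nu\ge0$ on $D$: $\quad\nu(r)=\text{Max}!,\quad\nu(D)=1,\quad\nu(Lh)=0\ \ (h\in E).$

**(D\*)** The same as (D), for measures $\nu$.

Their values satisfy $\sigma(r)\ge\tau(r)\ge\tau^*(r)$, in this order. Since $\inf Lh\le0$ for every $h$, we have $\inf r\le\sigma(r)\le\sup r$.

Let $K$ be the feasible set of (D\*). It may be empty, as for the shift on $\mathbb N$. A probability measure $\nu$ belongs to $K$ if and only if
$$b(\nu):=d(\hat\nu,\nu Q)=\max_{h\in E_1}\nu(Lh)$$
vanishes.

Let $V_\beta r$ be the discounted value function and $W_\beta r=(1-\beta)V_\beta r$. The following facts are taken from [3], Chapters 7 and 9.

- $T_r$ maps the class of bounded upper semianalytic functions into itself. This class is closed under bounded pointwise lower limits, and its members are universally measurable.
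- On this class, the supremum defining $T_r$ is attained within any $\delta>0$ by a universally measurable selector.
- $V_\beta r$ belongs to the class, is a fixed point of $v\mapsto T_r(\beta v)$, and is the uniform limit of the iterates of this map from any constant.

**Lemma 1.** *Let $r\in F$.*

a) $\sup\{\nu(r):\nu\in N_\beta(p)\}=p(W_\beta r)$.

b) *For all $n$ and $\beta$,*
$$n\inf W_\beta r-\operatorname{sp}V_\beta r\ \le\ T_r^n0\ \le\ n\sup W_\beta r+\operatorname{sp}V_\beta r .$$
*Hence there is a number $g(r)$ lying between $\inf W_\beta r$ and $\sup W_\beta r$ for every $\beta$.*

*Proof.* Write $V=V_\beta r$.

a) Integrating $V-\beta QV\ge r$ gives "$\le$". The discounted state-action distribution of a $\delta$-maximizing selector satisfies (2), which gives "$\ge$".

b) For $h=\beta V$ we have $T_rh=h+W_\beta r$. Now iterate, using that $T_r$ is monotone and commutes with the addition of constants. For $g(r)$ take $\limsup_n T_r^n0(s)/n$ at some fixed state $s$. ∎

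The next lemma replaces the missing topological assumptions. Its method, convex combinations followed by capacitability, is familiar from Kellerer [12] and from the work of Dellacherie and Mokobodzki on gambling houses ([5], Chapters X and XI).

**Lemma 2.** *Let $Y,\Sigma$ be nonempty standard Borel spaces, $t:Y\to\mathbb R$ bounded and measurable, and $z:Y\to\Sigma$ measurable. Let $\gamma$ be a bounded nonnegative kernel from $Y$ to $\Sigma$, $m$ a finite signed measure on $\Sigma$, and $\lambda\ge0$. Put*
$$\Phi(y,\varphi)=t(y)-\lambda\varphi(z(y))+\gamma(y,\varphi)-m(\varphi).$$
*Then*
$$\min_\varphi\,\sup_y\,\Phi(y,\varphi)=\sup_\zeta\,\inf_\varphi\int\Phi(y,\varphi)\,\zeta(dy),$$
*where $\varphi$ ranges over the measurable maps $\Sigma\to[0,1]$ and $\zeta$ over the probability measures on $Y$.*

*Proof.* Give $\Sigma$ a compact metric topology generating its σ-algebra. Let $M$ bound $|t|$ and the total masses of $\gamma$. Let $X$ be the compact metrizable space of all triples $x=(t,z,\gamma)$ in which $|t|\le M$, $z\in\Sigma$, and $\gamma$ is a measure of mass at most $M$. Define $\Phi(x,\varphi)$ by the same formula, and put
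$$I(R)=\inf_\varphi\,\sup_{x\in R}\Phi(x,\varphi),\qquad R\subset X.$$

Let $R_n\uparrow R\ne\emptyset$ and $\theta=\sup_nI(R_n)$. Choose $\varphi_n$ with $\Phi(\cdot,\varphi_n)\le\theta+1/n$ on $R_n$. By weak compactness in $L^2(|m|)$ and Mazur's theorem, there are $\psi_n\in\operatorname{conv}\{\varphi_n,\varphi_{n+1},\dots\}$ converging $|m|$-almost everywhere. For $(t,z,\gamma)\in R$ and large $n$,
$$\lambda\psi_n(z)\ge t+\gamma(\psi_n)-m(\psi_n)-\theta-1/n.$$
By Fatou's lemma, $\varphi=\liminf\psi_n$ satisfies $\Phi(\cdot,\varphi)\le\theta$ on $R$. So $I(R)=\sup_n I(R_n)$. Taking $R_n=R$ shows that the infimum is attained.

Next let $R$ be compact and nonempty, and define $I_0(R)$ like $I(R)$ but with continuous $\varphi$. The minimax theorem gives
$$I_0(R)=\max_\zeta\ \inf_{\varphi\text{ continuous}}\int\Phi(x,\varphi)\,\zeta(dx),$$
with $\zeta$ ranging over the probability measures on $R$. The integral is a constant plus the integral of $\varphi$ against a signed measure. Hence the inner infimum is unchanged if all measurable $\varphi$ are admitted. Therefore $I_0(R)\le I(R)$, and the two are equal. Since $\Phi(\cdot,\varphi)$ is continuous for continuous $\varphi$, it follows that $I$ is continuous along decreasing sequences of compact sets.

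Thus $I$ is a capacity. By Choquet's theorem ([5], III.27–28), its value on an analytic set is the supremum of its values on the compact subsets. Apply this to the image of $Y$ in $X$. A measure on this image lifts to $Y$ through a universally measurable section, which proves "$\le$". The other inequality is trivial. ∎

**Corollary 3.** a) *For $r\in F$ and any $\beta,p$, there is $v\in E$ with $v-\beta Qv\ge r$ and $p(v)\le p(V_\beta r)$.*

b) *For $r\in F$ and $c\ge0$,*
$$\sigma_c(r):=\min_{h\in E,\ 0\le h\le c}\sup\,(r-Lh)=\sup_\nu\,\bigl(\nu(r)-c\,b(\nu)\bigr),$$
*where $\nu$ ranges over all probability measures on $D$. In particular, $\sigma_c(r)\le\sup(r-Lh)$ also for universally measurable $h$ with $0\le h\le c$.*

c) *$\eta(\beta)=\sup\{\operatorname{sp}W_\beta f:f\in E_1\}$. Moreover, for all $p,p'$ and $\nu\in N_\beta(p)$,*
$$\inf\{d(\hat\nu,\hat\nu'):\nu'\in N_\beta(p')\}\le\eta(\beta).$$

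*Proof.* a) We may assume $r\in F_1$. With $c=1/(1-\beta)$, apply Lemma 2 on $Y=D$, $\Sigma=S$ to
$$\Phi=r-c\varphi+c\beta Q\varphi+p(\varphi).$$
The inner infimum on the right side of the lemma is unchanged if universally measurable $\varphi$ are admitted. The choice $\varphi=W_\beta r$ bounds that side by $p(W_\beta r)$. Take a minimizing $\varphi\in E_1$, let $\theta=\sup(r-c\varphi+c\beta Q\varphi)$, and put $v=c(\varphi+\theta)$.

b) Apply Lemma 2 to $\Phi=r-cL\varphi$.

c) Denote the supremum by $\omega$. Clearly $\omega\le\eta(\beta)$. Apply Lemma 2 with $Y=N_\beta(p')$ and $\Phi(\nu',f)=\hat\nu'(f)-\hat\nu(f)$. By Lemma 1a, the left side is at least $-\omega$. Since $Y$ contains its mixtures, the right side is $-\inf_{\nu'}d(\hat\nu,\hat\nu')$. So this infimum is at most $\omega$. Taking point masses for $p,p'$ gives $\eta(\beta)\le\omega$. ∎

Part a) says that measures suffice for the value of the discounted dual program. This is essentially known from gambling theory (cf. [5], Chapter X).

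## 3. Uniform Boundedness of the Relative Values

The functional $r\mapsto\operatorname{sp}V_\beta r$ involves differences of convex functionals, so the Banach–Steinhaus theorem does not apply to it. Its conclusion nevertheless holds.

**Theorem 4.** *The following statements are equivalent.*

(i) *$\sup_\beta\operatorname{sp}V_\beta f<\infty$ for every $f\in E$.*

(ii) *There is a positive function $e$ with $e(\beta)\to0$ as $\beta\to1$ such that $\operatorname{sp}W_\beta f=O(e(\beta))$ for every $f\in E$. The implied constant may depend on $f$.*

(iii) *Condition (C) holds.*

(iv) *There is $c<\infty$ with $\operatorname{sp}V_\beta r\le c\operatorname{sp}r$ for all $r\in F$ and all $\beta$.*

*In this case the least constant $c_0$ in* (iv) *satisfies*
$$\eta(\beta)\le c_0(1-\beta),\qquad \frac\Delta4\le c_0\le2\Delta,\qquad\text{where }\ \Delta=\inf_\alpha\frac{\alpha}{(1-\alpha)(1-\eta(\alpha))}.\tag{3}$$

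*Proof.* The implications (iv) ⇒ (i) ⇒ (ii) are trivial.

(iii) ⇒ (iv). Let $\eta(\alpha)<1$, $r\in F_1$ and $V=V_\beta r$. We have $V=T_r(\beta V)$ and $0\le(1-\beta)V\le1$. Hence $LV\ge-1$ on $D$, and $LV\le1+\delta$ on the graph of a $\delta$-maximizing selector.

Let $\nu\in N_\alpha(\delta_s)$ be generated by this selector, and let $\nu'\in N_\alpha(\delta_{s'})$ be arbitrary. By (2),
$$V(s)-V(s')\le d(\hat\nu,\hat\nu')\operatorname{sp}V+\frac{(2+\delta)\alpha}{1-\alpha}.$$
Consequently $(1-\eta(\alpha))\operatorname{sp}V\le2\alpha/(1-\alpha)$. This proves (iv) and $c_0\le2\Delta$.

Corollary 3c gives $\eta(\beta)\le c_0(1-\beta)$. If $S$ has at least two points, then $c_0\ge1$ (let $\beta\to0$), and the choice $1-\alpha=1/(2c_0)$ gives $\Delta\le4c_0$. If $S$ is a single point, then $\Delta=c_0=0$.

(ii) ⇒ (iii). By Lemma 1b,
$$\|W_\beta f-g(f)\|\le\operatorname{sp}W_\beta f\to0,\qquad f\in E.$$
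Thus $g$ is convex and monotone on $E$ and commutes with the addition of constants. We proceed in three steps.

*Step 1: a lower bound valid at all states.* The sets
$$\{f\in E:\operatorname{sp}W_\beta f\le k\,e(\beta)\text{ for all }\beta>1-1/k\},\qquad k\in\mathbb N,$$
are closed and cover $E$. By Baire's theorem, one of them contains $f_0+\varepsilon E_1$ for some $f_0$ and $\varepsilon>0$. Fix this $k$, and put
$$\Gamma(f)=\frac{g(f_0+\varepsilon f)-g(f_0)}{\varepsilon},\qquad f\in E_1.$$
Then $\Gamma$ is convex and $\Gamma(f)\ge\inf f$.

Furthermore, $\Gamma$ is continuous along pointwise increasing sequences. Indeed, for fixed $s$, the functional $f\mapsto W_\beta(f_0+\varepsilon f)(s)$ has this property, being a supremum of integrals. As $\beta\to1$, it converges to $g(f_0+\varepsilon f)$ uniformly on $E_1$.

From $W_\beta(f_0+\varepsilon f)\le W_\beta f_0+\varepsilon W_\beta f$ we obtain
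$$\Gamma(f)\le\inf W_\beta f+2k\,e(\beta)/\varepsilon,\qquad\beta>1-1/k.$$
Let $U_\delta=\{u\in E_1:Lu\ge-\delta\}$. By (2),
$$W_\beta u\le u+\delta/(1-\beta),\qquad u\in U_\delta.\tag{4}$$
Therefore
$$\Gamma(u)\le\inf u+\psi(\delta),\qquad u\in U_\delta,\tag{5}$$
where
$$\psi(\delta)=\inf_{\beta>1-1/k}\Bigl(\frac{\delta}{1-\beta}+\frac{2k\,e(\beta)}{\varepsilon}\Bigr)\longrightarrow0\quad\text{as }\delta\to0.$$

*Step 2: a common initial state.* Assume that (C) fails. Given $\delta\in(0,1)$, put $\beta=1-\delta$. By Corollary 3c there are $f\in E_1$ and a state $s'$ with
$$W_\beta f(s')<\delta^2,\qquad\sup W_\beta f>1-\delta.$$
Corollary 3a gives $v\in E$ with $v-\beta Qv\ge f$ and $v(s')<\delta$. Then $v\ge0$, and hence $v\ge f$. The function $u=\min(1,v)$ satisfies $u\ge\beta Qu$ and $u\ge f$, so
$$u\in U_\delta,\qquad\inf u<\delta,\qquad\sup W_{1-\delta}u>1-\delta.\tag{6}$$

Choose numbers $\delta_n>0$, with sum $\bar\delta$, such that
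$$\sum_n\bigl(\delta_n+\psi(\delta_n)\bigr)+\psi(\bar\delta)\le\tfrac12,$$
and let $u_n$ satisfy (6) for $\delta_n$. Convexity of $\Gamma$ and (5) give
$$\inf\sum_{n\le j}u_n\ \le\ j\,\Gamma\Bigl(\frac1j\sum_{n\le j}u_n\Bigr)\ \le\ \sum_{n\le j}\Gamma(u_n)\ \le\ \sum_n\bigl(\delta_n+\psi(\delta_n)\bigr).$$
The function $w_j=\min(1,\sum_{n\le j}u_n)$ belongs to $U_{\bar\delta}$. So (5) yields $\Gamma(w_j)\le\frac12$. As $w_j$ increases with $j$, also $\Gamma(\lim w_j)\le\frac12$, and thus $\inf\lim w_j\le\frac12$. Hence there is a state $s_*$ with
$$\sum_nu_n(s_*)<1.$$

*Step 3: a reward violating* (ii). Put $R_j=\min(1,\sum_{n\ge j}u_n)$. These functions decrease with $j$. They satisfy $LR_j\ge-\sum_{n\ge j}\delta_n$ and $R_j(s_*)\to0$. By (4),
$$\lim_{j\to\infty}W_\beta R_j(s_*)=0\quad\text{for each }\beta.$$
On the other hand, $R_j\ge u_n$ for $n\ge j$, so (6) implies $g(R_j)=1$.

Choose $\beta_i\uparrow1$ with $e(\beta_i)\le4^{-i}$, and then $j_1<j_2<\cdots$ with $W_{\beta_i}R_{j_i}(s_*)\le\frac12$. The reward $f=\sum_{i\ge1}2^{-i}R_{j_i}$ satisfies, for every $i$,
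$$(1-2^{-i})R_{j_i}\ \le\ f\ \le\ 1-2^{-i}+2^{-i}R_{j_i}.$$
The left inequality gives $g(f)=1$, so $\sup W_\beta f=1$ for all $\beta$. The right one gives $W_{\beta_i}f(s_*)\le1-2^{-i-1}$. Thus
$$\operatorname{sp}W_{\beta_i}f\ge2^{-i-1}\ge2^{i-1}e(\beta_i),$$
contradicting (ii). ∎

So no intermediate rate can hold for all rewards. Either $\operatorname{sp}W_\beta r=O(1-\beta)$ uniformly on the unit ball of $F$, or every prescribed rate of convergence to zero is violated by some reward that depends on the state only.

## 4. The Completeness of the σ-Additive Solutions

In [8], Section 5, conditions are asked for under which the dual program may be restricted to measures. We take up this question for the undiscounted program and with respect to its value. The example in [8] shows that the supremum need not be attained by a measure. The next proof uses an iteration of Bishop–Phelps type.

**Lemma 5.** *Let $r_0\in F$, $\varepsilon>0$ and $c\ge0$ be such that $\sigma_c=\sigma$ on $r_0+\varepsilon F_1$. Put $J(\nu)=\nu(r_0)-c\,b(\nu)$. Then for every probability measure $\nu$ on $D$ and every $\delta>0$ there is $\kappa\in K$ with*
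$$\kappa(r_0)\ge J(\nu)+\varepsilon\,d(\kappa,\nu)-\delta.$$

*Proof.* For $f\in F_1$ and $h\in E_1$, the hypothesis and Corollary 3b give
$$\sup\bigl(r_0+\varepsilon f-(c+1)Lh\bigr)-\varepsilon\nu(f)\ \ge\ \sigma_c(r_0+\varepsilon f)-\varepsilon\nu(f)\ \ge\ J(\nu).$$
Regard $(h,f)$ as one function on the disjoint union $\Sigma$ of $S$ and $D$. Apply Lemma 2 with $Y=D$, $t=r_0$, $z(s,a)=s$, and
$$\lambda=c+1,\qquad\gamma(y,\cdot)=(c+1)q(y,\cdot)+\varepsilon\delta_y,\qquad m=\varepsilon\nu.$$
It gives
$$\sup_{\nu'}\bigl(J(\nu')-b(\nu')-\varepsilon\,d(\nu',\nu)\bigr)\ge J(\nu).$$
This holds for every $\nu$. Starting with $\nu_0=\nu$, we can therefore choose probability measures $\nu_n$ with
$$J(\nu_n)\ge J(\nu_{n-1})+b(\nu_n)+\varepsilon\,d(\nu_n,\nu_{n-1})-2^{-n}\delta.$$
Since $J$ is bounded, both $\sum b(\nu_n)$ and $\sum d(\nu_n,\nu_{n-1})$ are finite. Hence $\nu_n$ converges in variation to some $\kappa\in K$. Summing the inequalities proves the assertion. ∎

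**Theorem 6.** *If* (P) *is solvable for every $r\in F$, then $K\neq\emptyset$ and*
$$\tau^*(r)=\tau(r)=\sigma(r)\quad\text{for every }r\in F.$$
*Moreover, every feasible solution of* (D) *lies in the weak\* closure of $K$.*

*Proof.* The functionals $\sigma$ and $\sigma_c$ are Lipschitz. Hence the sets $\{\sigma_c=\sigma\}$, $c\in\mathbb N$, are closed, and by hypothesis they cover $F$. By Baire's theorem, the union of their interiors is dense.

If $r_0$ is interior to one of these sets, Lemma 5 and Corollary 3b give $K\ne\emptyset$ and
$$\tau^*(r_0)\ge\sup_\nu J(\nu)=\sigma_c(r_0)=\sigma(r_0).$$
Since $K\ne\emptyset$, the functional $\tau^*$ is Lipschitz too, so $\tau^*=\sigma$ on $F$. The last assertion follows from the separation theorem. ∎

The hypothesis of Theorem 6 is the undiscounted counterpart of Theorem 13 in [8]. Under (C) it holds, and more can be said.

**Theorem 7.** *Assume (C), and let $c_0$ be as in Theorem 4.*

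a) *For every $r\in F$,* (P) *has an optimal solution with $0\le h\le c_0\operatorname{sp}r$, and*
$$\tau^*(r)=\tau(r)=\sigma(r)=g(r).$$

b) *Every probability measure $\nu$ on $D$ satisfies*
$$\inf_{\kappa\in K}d(\nu,\kappa)\le c_0\,b(\nu).$$
*For $\nu\in N_\beta(p)$, the right side is at most $c_0(1-\beta)$.*

*Proof.* a) Put $h_\beta=V_\beta r-\inf V_\beta r$. Then $0\le h_\beta\le c_0\operatorname{sp}r$ and
$$\inf W_\beta r+h_\beta\ge r+\beta Qh_\beta.$$
Let $h$ be the lower limit of $h_\beta$ along a sequence $\beta\to1$. Fatou's lemma gives $g(r)+Lh\ge r$. By Corollary 3b, $h$ can be replaced by an element of $E$ with the same bounds.

Conversely, let $(g',h')$ be feasible for (P). Then $T_r^n0\le ng'+\operatorname{sp}h'$, so $g'\ge g(r)$ by Lemma 1b. Thus the solution just found is optimal, and Theorem 6 applies.

b) By a), Lemma 5 applies with $r_0=0$, $\varepsilon=1$ and $c=c_0$. This gives the first assertion. For $\nu\in N_\beta(p)$ we have $\hat\nu-\nu Q=(1-\beta)(p-\nu Q)$, so $b(\nu)\le1-\beta$. ∎

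*Remark.* Hernández-Lerma and Lasserre [9] prove the absence of a duality gap over measures under continuity assumptions. Yu [14] does so for countable $A$ and strictly unbounded costs under a majorization condition. Those papers admit unbounded costs, so they are not contained in the results above.

## 5. The Existence Theorem

**Theorem 8.** *The following statements are equivalent.*

(i) *For every $r\in F$, equation* (1) *has a solution with $g\in\mathbb R$ and $h$ bounded and universally measurable.*

(ii) *Condition (M) holds.*

(iii) *Conditions (C) and (SD) hold.*

*In this case $h$ can be chosen upper semianalytic, and Borel measurable if $A$ is countable.*

*Proof.* (ii) ⇒ (iii). If $m_\beta^{s',\pi'}\ge\varepsilon\mu$, then its overlap with any $m_\beta^{s,\pi}$ is at least $\varepsilon^2$.

(iii) ⇒ (i). Let $(g,h_0)$ be the solution of (P) given by Theorem 7, and put $h_n=T_r^nh_0-ng$. This sequence decreases. Letting $\beta\to1$ in Lemma 1b shows that $h_n\ge-c_0\operatorname{sp}r$. Its limit $h$ is therefore bounded and upper semianalytic, and it is Borel measurable if $A$ is countable. It suffices to show that the convergence is uniform, since (1) then follows.

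Put $v_n=h_n-h$ and $\theta=\lim\|v_n\|$. Monotonicity gives $T_rh-g\le h$, and hence
$$v_{n+1}(s)\le\sup_aQv_n(s,a).$$
Take $\beta,\varepsilon,\mu$ from (SD), and let $\delta>0$. Since $v_n\downarrow0$ pointwise, there are $n$ and a measurable set $B$ such that
$$\mu(B)\le\varepsilon/2,\qquad v_n\le u:=\delta+\theta1_B.$$
For all $j\ge n$ we then have
$$v_{j+1}(s)\le(1-\beta)u(s)+\beta\sup_aQv_j(s,a).$$
Compare this with the successive approximations to $W_\beta u$, started at the constant $\delta+\theta$. It follows that $\theta\le\sup W_\beta u$.

By (SD), $m_\beta^{s,\pi}(B)\le1-\varepsilon/2$ for all $s,\pi$. Thus $\theta\le\delta+(1-\varepsilon/2)\theta$. As $\delta$ was arbitrary, $\theta=0$.

(i) ⇒ (ii). We begin with the observation of [7]. If $(g,h)$ solves (1) and $v=h+g/(1-\beta)$, then
$$\|T_r(\beta v)-v\|\le(1-\beta)\|h\|.$$
By the contraction property, $\|V_\beta r-v\|\le\|h\|$. Hence (C) holds by Theorem 4, and Theorem 7 is available.

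*Step 1: there are $\kappa_0\in K$ and $\varepsilon>0$ such that $\|\hat\kappa\wedge\hat\kappa_0\|\ge\varepsilon$ for all $\kappa\in K$.*

Suppose not. Since $K$ is nonempty and convex, we can choose $\kappa_1,\kappa_2,\ldots\in K$ such that, for $n\ge2$, the overlap of $\hat\kappa_n$ with the mean of $\hat\kappa_1,\dots,\hat\kappa_{n-1}$ is less than $2^{-n}/n$. So there are sets $B_n$ with
$$\hat\kappa_n(B_n^c)\le2^{-n},\qquad\hat\kappa_j(B_n)\le2^{-n}\quad(j<n).$$
The sets $C_n=B_n\setminus\bigcup_{l>n}B_l$, $n\ge2$, are disjoint, and $\hat\kappa_n(C_n^c)\le2^{1-n}$. Let $C_1$ be the rest of $S$, and define
$$r(s,a)=-\frac1n-q(s,a,C_n^c)\qquad\text{for }s\in C_n.$$
Since $r\ge-2$ and $\kappa_nQ=\hat\kappa_n$,
$$\kappa_n(r)\ge-\frac1n-3\hat\kappa_n(C_n^c)\longrightarrow0.$$
Let $(g,h)$ solve (1) for this reward. Integrating $g+Lh\ge r$ against $\kappa_n$ shows that $g\ge0$.

Now choose $n$ with $H:=\sup_{C_n}h>\sup h-1$. For $s\in C_n$, $a\in D_s$ and $\ell=q(s,a,C_n^c)$,
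$$(r+Qh)(s,a)\le-\frac1n-\ell+(1-\ell)H+\ell(H+1)=H-\frac1n.$$
By (1), $g+H\le H-1/n$. This contradicts $g\ge0$.

*Step 2: construction of $\mu$.* We adapt a two-step density argument from the theory of Markov chains (cf. Doob [6], Chapter V).

Put $\mu_0=\hat\kappa_0$ and $\delta=\varepsilon/4$, and choose $\beta$ with $c_0(1-\beta)<\delta$. Note that $\kappa_0\in N_\beta(\mu_0)$. By Corollary 3c and (3), for each $x\in S$ there is
$$\nu_x\in N_\beta(\delta_x)\quad\text{with}\quad d(\hat\nu_x,\mu_0)<\delta.$$
These conditions define a Borel set of pairs $(x,\nu)$. By the Jankov–von Neumann theorem, $x\mapsto\nu_x$ can be taken universally measurable.

There is a jointly measurable $w:S\times S\to[0,1]$ such that $w(x,\cdot)$ is a $\mu_0$-density of $\hat\nu_x\wedge\mu_0$ for $\mu_0$-almost all $x$. Put
$$\bar w(y)=\int w(x,y)\,\mu_0(dx),\qquad\mu'=(\bar w-\delta)^+\mu_0,\qquad\mu=\mu'/\mu'(S).$$
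Here $\mu'\le\mu_0$ and $\mu'(S)\ge1-2\delta\ge\frac12$.

Define $\alpha>\beta$ by $\alpha/(1-\alpha)=2\beta/(1-\beta)$. We verify (M) for $\alpha$ and $\mu$.

By Theorem 7b and Step 1, every $m_\alpha^{s,\pi}$ has overlap at least $\varepsilon-\delta$ with $\mu_0$. Since $\mu\ge\mu'$ and $\mu_0-\mu'$ has mass at most $2\delta$,
$$\|m_\alpha^{s,\pi}\wedge\mu\|\ge\varepsilon-3\delta=\delta.$$

Finally fix $s$, and put
$$\nu^0=\nu_s,\qquad\nu^{j+1}=\int\nu_x\,\hat\nu^j(dx),\qquad\nu^*=\sum_{j\ge0}2^{-j-1}\nu^j.$$
With the convention $\hat\nu^{-1}=\delta_s$, we have $\nu^j\in N_\beta(\hat\nu^{j-1})$. So (2) gives
$$\frac{\alpha}{1-\alpha}(\hat\nu^*-\nu^*Q)=\sum_{j\ge0}2^{-j}(\hat\nu^{j-1}-\hat\nu^j)=\delta_s-\hat\nu^*.$$
Thus $\nu^*\in N_\alpha(\delta_s)$.

Let $w_0\in E_1$ be a $\mu_0$-density of $\hat\nu^0\wedge\mu_0$. Then $\mu_0(1-w_0)<\delta$. The measure $\hat\nu^1$ dominates the measure with $\mu_0$-density
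$$\int w_0(x)\,w(x,y)\,\mu_0(dx)\ \ge\ (\bar w(y)-\delta)^+.$$
Hence $\hat\nu^*\ge\mu'/4\ge\mu/8$, and (M) holds with the constant $\min(\delta,1/8)$. ∎

**Corollary 9.** a) *If $A$ is finite, the statements of Theorem 8 are equivalent to (C).*

b) *If $S$ is countable, they hold if and only if there are $\beta$ and a finite set $G\subset S$ with*
$$\inf_{s,\pi}m_\beta^{s,\pi}(G)>0\qquad\text{and}\qquad\inf_s\,\sup_\pi\,m_\beta^{s,\pi}(\{x\})>0\quad\text{for all }x\in G.$$

*Proof.* a) We show that (C) implies (SD). Choose $\beta$ and $\varepsilon>0$ with $\eta(\beta)<1-\varepsilon$, and then $n$ with $\beta^n<\varepsilon$. Fix $s'$, and let $\mu=m_\beta^{s',\pi_0}$, where $\pi_0$ chooses uniformly among the admissible actions. Each $m_\beta^{s',\pi'}$ is dominated by $|A|^n\mu$, apart from a measure of mass $\beta^n$. Hence
$$\|m_\beta^{s,\pi}\wedge\mu\|\ge|A|^{-n}(\varepsilon-\beta^n)\quad\text{for all }s,\pi.$$

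b) Under (M), take a finite set $G$ of atoms of $\mu$ with $\mu(G^c)\le\varepsilon/2$. Conversely, take $\mu$ uniform on $G$ and use the convexity of $N_\beta(\delta_s)$. ∎

Two examples mark the limits of the results.

*Example 1.* Let $S=A=\mathbb N$ and $D=S\times A$, and let the next state equal the action. Then $\eta(\beta)\le1-\beta$, so Theorems 4 and 7 apply. Every $\delta_s$ is a discounted state distribution, so (SD) fails. Hence, for some reward, (1) has no bounded solution. Conversely, a model consisting of two absorbing states satisfies (SD) but not (C).

*Example 2.* The uniform boundedness of Theorem 4 has no analogue for (P) alone. Take states $o$, $x_n$ and $y_n$ ($n\ge1$), with the following actions.

- In $x_n$ and in $y_n$ one may *wait*. This leads to $o$ with probability $1/n$ and otherwise leaves the state unchanged.
- From $x_n$ one may move to any $y_j$ with $j\ge n$.
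- From $o$ one may move to any other state.
- In $o$ there are also actions $a_n$, $n\ge2$, leading to $x_n$ with probability $1/n$ and to $y_{n-1}$ otherwise.

We first show that (P) is solvable for every $r\in F$. We may assume $\sigma(r)=0$ and $|r|\le1$. Take feasible solutions with $g\downarrow0$ and $h(o)=0$. The constraints for waiting and for moving from $o$ bound these functions pointwise. All transition laws have finite support, so a subsequence converges to a finite function $H$ with
$$LH\ge r,\qquad H(o)=0,\qquad H\le1.$$

There is $M\ge2$ such that $H(x_n)\ge-M$ whenever $H(y_{n-1})>-3$. This is clear if $H(y_j)>-3$ for only finitely many $j$. Otherwise the moves from $x_n$ give $H(x_n)\ge-4$ for all $n$. Put
$$h(o)=0,\qquad h(x_n)=\max(H(x_n),-M),\qquad h(y_n)=\max(H(y_n),-M-1).$$
For waiting, $Lh\ge LH$. For a move, either $Lh\ge LH$ or $Lh\ge1$. For $a_n$, either $H(y_{n-1})>-3$ and $Lh=LH$, or $h(y_{n-1})\le-3$ and $Lh\ge\frac32-\frac12=1$. So the bounded function $h$ satisfies $Lh\ge r$.

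Now fix $n\ge2$. Let $r=1$ for $a_n$, let $r=-1$ for waiting in $x_n$ and in the states $y_j$ with $j\ge n$, and let $r=0$ otherwise. The function equal to $-n$ on these states and to $0$ elsewhere is feasible with $g=0$. Every optimal solution therefore satisfies $Lh\ge r$. The constraint for waiting in $y_{n-1}$ gives $h(y_{n-1})\ge h(o)$, and that for $a_n$ then gives $h(o)-h(x_n)\ge n$.

Thus Theorem 6 applies to this model, but the optimal solutions of (P) cannot be chosen uniformly bounded on the unit ball of $F$.
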